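\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbn}{\mathbb{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Equivalence between Random Plans in Continuous Time: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shmaya and Solan proved that mixed, randomized, and distribution stopping times are equivalent in continuous time.
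We replace the stopping date by a plan taken from any standard Borel space with countably generated histories,
and determine when the equivalence persists.
It holds for all filtrations that satisfy the usual conditions if and only if, at each time,
the right germs of plans can be labeled by real numbers in a Borel way.
In that case one Borel map, independent of the filtration and the prior, turns randomized strategies into mixed ones.
Otherwise, on the Brownian filtration and many others, there is a measurable payoff that equals $1$ under a randomized strategy and $0$ under every mixed strategy.
In particular, for countably many stopping times subject to a precedence order,
Kuhn's Theorem holds for all such filtrations exactly when the order is a well-partial-order.
\end{abstract}

\section{Introduction}

In many dynamic problems a decision maker watches a stochastic process and acts more than once.
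She may exercise several options, place a sequence of orders, or steer a path.
If she wishes to randomize, she can draw a pure strategy at the outset, which gives a \emph{mixed} strategy in the sense of Aumann (1964).
She can also specify, for each state of nature, the law of her actions,
in such a way that the law of what she does up to time $t$ depends only on what she knows at time $t$.
This gives a \emph{randomized} strategy.

In discrete time the two methods lead to the same outcomes.
This goes back to Kuhn (1953); see Feinberg (1996) for Borel decision models and Solan, Tsirelson, and Vieille (2012) for stopping times.
In continuous time, random stopping times were studied by Baxter and Chacon (1977) and Touzi and Vieille (2002), among others.
Shmaya and Solan (2014) proved that mixed and randomized stopping times are equivalent to each other,
and to a third concept, \emph{distribution} stopping times.
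Randomized versions of finitely many ordered stopping times of Brownian motion appear in Beiglb\"ock, Cox, and Huesmann (2020).

For unrestricted paths the picture is different.
Beiglb\"ock and Lacker (2018, Section 5) show that the extreme causal couplings are the pure ones in discrete time and for one stopping time,
but not for general processes in continuous time.
Their counterexample rests on a stochastic differential equation with a weak solution and no strong solution, a phenomenon exhibited by Tsirelson (1975).
Thus the equivalence holds for some sets of available plans and fails for others, and one would like to know where the boundary lies.

In this paper we locate the boundary.
We allow any standard Borel space of plans in which the history up to each time is described by a countably generated $\sigma$-algebra.
Two plans have the same \emph{germ} at $t$ if they coincide up to some time strictly later than $t$.
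The plan space is \emph{tame} if for every $t$ some real Borel function takes equal values exactly on the plans with the same germ at $t$.
For filtrations that satisfy the usual conditions we prove the following dichotomy.
\begin{itemize}
\item If the plan space is tame, then mixed, randomized, and distribution strategies are equivalent.
Moreover, a single Borel map, which depends only on the plan space, converts randomized strategies into mixed ones.
It plays the role that the quantile function plays for one stopping time.
\item If the plan space is not tame, then the equivalence fails on \emph{every} separable filtered space
that supplies a fresh fair coin in each time interval, such as the Brownian one.
There is a randomized strategy that uses two plans in each state, and every pure strategy almost surely misses both.
\end{itemize}
The equivalence theorem of Shmaya and Solan is the case in which a plan is a single date.
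For countably many stopping times subject to a precedence order, tameness means that the order has no infinite strictly decreasing sequence and no infinite antichain.
For paths that are piecewise in a Denjoy--Carleman class, it means that the class is quasi-analytic.
We are not aware of an earlier characterization of this kind.

The negative half combines the Glimm--Effros dichotomy of Harrington, Kechris, and Louveau (1990)
with a two-point version of Tsirelson's equation in discrete time (see Yor, 1992).
The positive half iterates the quantile construction used by Shmaya and Solan along a transfinite sequence of times.
Transfinite exhaustion is a standard device in the theory of processes.
The work lies in choosing a step that does not anticipate, and in bounding the number of steps uniformly over all laws.
Descriptive set theory was applied to a different question about filtrations, their classification, by Tsirelson (2001).

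Section~\ref{section:definitions} sets up plan spaces and the three types of random strategies.
Section~\ref{section:equivalent} contains the dichotomy, its proof, and the two families of examples.
Section~\ref{section:problems} draws the consequences for decision problems,
and Section~\ref{section:games} for games in which the players observe nature but not each other.

\section{Pure and Random Strategies}
\label{section:definitions}

Fix a horizon $T\in(0,\infty)$ and set $Q:=(\mathbb{Q}\cap[0,T])\cup\{T\}$ and $\bbn:=\{0,1,\dots\}$.
We write $(I,\calB,\lambda)$ for $[0,1]$ with its Borel sets and Lebesgue measure.
When $S$ is a standard Borel space, $\Delta(S)$ is the standard Borel space of probability measures on $S$,
and $\langle x\rangle$ is the point mass at $x$.

\subsection{On Information and Plans}

A \emph{filtered space} is a complete probability space $(\Omega,\calF,P)$ with a filtration $(\calF_t)_{t\in[0,T]}$
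that satisfies the usual conditions: $\calF_0$ contains the null sets and $\calF_t=\bigcap_{u>t}\calF_u$ for $t<T$.
It describes what the decision maker learns. The next object describes what she can do.

\begin{definition}
A \emph{plan space} is a nonempty standard Borel space $S$ with an increasing family $(\calS_t)_{t\in[0,T]}$
of countably generated $\sigma$-algebras, where $\calS_T$ is the Borel $\sigma$-algebra.
\end{definition}

For every $t$ we fix a function $h_t:S\to[0,1]$ that generates $\calS_t$.
We write $x\sim_t y$ if $h_t(x)=h_t(y)$, meaning that the two plans coincide up to time $t$.
The class of $x$, which is an atom of $\calS_t$, is denoted by $[x]_t$.

\begin{definition}
A \emph{pure strategy} is a map $X:\Omega\to S$ with $\{X\in B\}\in\calF_t$ for all $t\in[0,T]$ and $B\in\calS_t$.
\end{definition}

Two families of examples will accompany us.

\emph{Stopping dates.} Let $(L,\preceq)$ be a nonempty countable partially ordered set, and let
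\[ S_L:=\{x\in[0,T]^L\colon x_i\le x_j\text{ whenever }i\preceq j\}, \]
with $\calS_t$ generated by the sets $\{x_i\le s\}$, $i\in L$, $s\le t$.
A pure strategy is a family of stopping times that respects the order.
Here $x\sim_t y$ if and only if, for every $i$, the dates $x_i$ and $y_i$ are equal or both exceed $t$.

\emph{Paths.} Let $S$ be a nonempty Borel subset of $C[0,T]$, with $\calS_t$ generated by the evaluations at times $s\le t$.
A pure strategy is an adapted process with paths in $S$.

\subsection{On Random Strategies}

\begin{definition}
A \emph{mixed strategy} is a measurable map $\mu:\Omega\times I\to S$ whose section $\mu(\cdot,r)$ is a pure strategy for $\lambda$-almost all $r$.
\end{definition}

\begin{definition}
A \emph{randomized strategy} is a map $\omega\mapsto\rho_\omega\in\Delta(S)$
such that $\omega\mapsto\rho_\omega(B)$ is $\calF_t$-measurable for all $t\in[0,T]$ and $B\in\calS_t$.
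\end{definition}

\subsection{On Distribution Strategies}

\begin{definition}
A \emph{distribution strategy} is a probability measure $\delta$ on $\Omega\times S$ with first marginal $P$
such that, for all $t\in[0,T]$ and $B\in\calS_t$, the density of $\delta(\cdot\times B)$ with respect to $P$ is $\calF_t$-measurable.
\end{definition}

When $S=S_L$ and $L$ is a singleton, these are the three concepts of Shmaya and Solan (2014),
once $\rho_\omega$ is identified with its distribution function.

For a randomized strategy $\rho$ put $\delta_\rho(\rmd\omega,\rmd x):=P(\rmd\omega)\rho_\omega(\rmd x)$.
For a mixed strategy $\mu$ let $\delta_\mu$ be the law of $(\omega,\mu(\omega,r))$ under $P\otimes\lambda$.
The following part of their results extends to all plan spaces with no new idea.

\begin{lemma}\label{le:basic}
The measures $\delta_\rho$ and $\delta_\mu$ are distribution strategies.
Every distribution strategy equals $\delta_\rho$ for a randomized strategy $\rho$ that is unique up to a null set.
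\end{lemma}

\begin{proof}
The claim on $\delta_\rho$ is immediate.
For $B\in\calS_t$ the density of $\delta_\mu(\cdot\times B)$ is $f:=\int\one_B(\mu(\cdot,r))\lambda(\rmd r)$.
The function $f-\E[f|\calF_t]$ is orthogonal to $\one_B(\mu(\cdot,r))$ for almost all $r$, and hence to $f$, by Fubini's Theorem.
Therefore it vanishes a.s.

Since $S$ is standard Borel, a distribution strategy $\delta$ has an a.s.\ unique disintegration $P(\rmd\omega)\rho_\omega(\rmd x)$.
For $B\in\calS_t$ the function $\rho_\cdot(B)$ is a density of $\delta(\cdot\times B)$, so it is $\calF_t$-measurable.
\end{proof}

\subsection{On Germs}

For $t<T$ write $x\approx_t y$ if $x\sim_u y$ for some $u>t$.
The class $[x]_{t+}:=\bigcup_{u>t}[x]_u$ is the \emph{germ} of $x$ at $t$.
We let $\approx_T$ be equality, so that $[x]_{T+}=\{x\}$.
An equivalence relation on a standard Borel space is \emph{smooth} if its classes are the nonempty level sets of a Borel map into $[0,1]$,
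or equivalently into some standard Borel space.
Each $\sim_t$ is smooth, but $\approx_t$ need not be.

\begin{definition}
A plan space is \emph{tame} if $\approx_t$ is smooth for every $t\in[0,T)$.
\end{definition}

We will use four results from descriptive set theory. Theorem numbers refer to Kechris (1995).
For $a,b\in\{0,1\}^\bbn$ write $aE_0b$ if $a_k=b_k$ for all large $k$.
\begin{enumerate}[(D1)]
\item Disjoint analytic sets are separated by a Borel set (14.7), and a Borel injection is a Borel isomorphism onto a Borel set (15.2).
By the first fact, a real Borel function on $S$ that is constant on each atom of $\calS_t$ is $\calS_t$-measurable.
\item A Borel equivalence relation $F$ on a Polish space $Y$ is not smooth if and only if there is a Borel map $\psi:\{0,1\}^\bbn\to Y$
with $aE_0b\iff\psi(a)F\psi(b)$. The map can then be chosen continuous (Harrington, Kechris, and Louveau, 1990).
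\item If $W\subseteq\Delta(S)\times S$ is analytic and its sections satisfy $\nu(W_\nu)=0$ for all $\nu$,
then $W$ is contained in a Borel set with the same property.
This is the First Reflection Theorem (35.10), which applies because the property is $\mathbf{\Pi}^1_1$ on $\mathbf{\Sigma}^1_1$ by the Kond\^o--Tugu\'e Theorem (29.26).
\item A well-founded analytic relation on a standard Borel space has countable rank (31.1).
\end{enumerate}

\begin{lemma}\label{le:code}
If $S$ is tame, there is a Borel function $(t,x)\mapsto g_t(x)$ from $[0,T]\times S$ to $[0,1]$ such that $g_t(x)=g_t(y)\iff x\approx_t y$.
\end{lemma}

\begin{proof}
Give $S$ a compatible Polish topology.
On $[0,T)\times S$ declare $(t,x)$ and $(t',y)$ equivalent if $t=t'$ and $x\sim_q y$ for some $q\in Q$ with $q>t$.
This is a Borel equivalence relation. Suppose it is not smooth, and let $\psi$ be a continuous map as in (D2).
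The time coordinate of $\psi$ is constant on each $E_0$-class. These classes are dense, so it equals a constant $t$.
The other coordinate of $\psi$ then shows that $\approx_t$ is not smooth, a contradiction.
Hence the relation is smooth, which gives $g_t$ for $t<T$. Put $g_T:=h_T$.
\end{proof}

\section{Equivalence between Strategies}
\label{section:equivalent}

As in Shmaya and Solan (2014), random strategies are compared through the joint law of the state and the plan.

\begin{definition}
Two random strategies, of any of the three types, are \emph{equivalent} if they induce the same distribution strategy.
\end{definition}

Two more concepts are needed for the main result.

\begin{definition}\label{def:sampler}
A \emph{nonanticipating sampler} for $S$ is a Borel map $\Phi:D\to S$, defined on a Borel set $D\subseteq\Delta(S)\times I$, with two properties.
\begin{enumerate}
\item For every $\nu\in\Delta(S)$, the map $\Phi(\nu,\cdot)$ is defined $\lambda$-a.e.\ and has law $\nu$.
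\item If $t<u\le T$, if $\nu$ and $\nu'$ coincide on $\calS_u$, and if $(\nu,r),(\nu',r)\in D$, then $\Phi(\nu,r)\sim_t\Phi(\nu',r)$.
\end{enumerate}
\end{definition}

\begin{definition}
A filtered space is \emph{rich} if $L^2(P)$ is separable and, whenever $0\le s<t\le T$,
some event in $\calF_t$ has probability $\frac12$ and is independent of $\calF_s$.
\end{definition}

Wiener space with its augmented filtration is rich: use the sign of an increment.

\begin{theorem}\label{th:main}
For every plan space $S$ the following statements are equivalent.
\begin{enumerate}[(a)]
\item $S$ is tame.
\item $S$ has a nonanticipating sampler.
\item On every filtered space, every distribution strategy is equivalent to an a.s.\ unique randomized strategy and to some mixed strategy.
\item On at least one rich filtered space, every randomized strategy is equivalent to some mixed strategy.
\end{enumerate}
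\end{theorem}

Clearly (c) implies (d). We prove that (b) implies (c) in Section~\ref{sub:mixed},
that (a) implies (b) in Sections~\ref{sub:step} and~\ref{sub:iterate},
and that (d) implies (a) in Section~\ref{sub:wild}.

\subsection{From a Sampler to a Mixed Strategy}
\label{sub:mixed}

\begin{proposition}\label{pr:mixed}
Let $\Phi$ be a nonanticipating sampler, extended by a constant outside $D$, and let $\rho$ be a randomized strategy.
Then $\mu(\omega,r):=\Phi(\rho_\omega,r)$ is a mixed strategy, and $\mu(\omega,\cdot)$ has law $\rho_\omega$ for every $\omega$.
In particular, $\delta_\mu=\delta_\rho$.
\end{proposition}

\begin{proof}
The map $\mu$ is $(\calF_T\otimes\calB)$-measurable and has the stated laws.
By Fubini's Theorem, almost every $r$ satisfies $(\rho_\omega,r)\in D$ for $P$-almost all $\omega$. Fix such an $r$.

Let $t<u\le T$ and $B\in\calS_t$, and let $\pi(\nu)$ be the law of $h_u$ under $\nu$.
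The sets
\[ \{\pi(\nu)\colon(\nu,r)\in D,\ \Phi(\nu,r)\in B\},\qquad \{\pi(\nu)\colon(\nu,r)\in D,\ \Phi(\nu,r)\notin B\} \]
are analytic, and they are disjoint by Definition~\ref{def:sampler}(2).
By (D1) some Borel set $H$ contains the first and misses the second.
Up to a null set, $\{\mu(\cdot,r)\in B\}$ equals $\{\pi(\rho)\in H\}$, so it lies in $\calF_u$.
This holds for all $u>t$, so it lies in $\calF_t$. Thus $\mu(\cdot,r)$ is a pure strategy.
\end{proof}

Together with Lemma~\ref{le:basic}, this shows that (b) implies (c).

\subsection{One Step of the Sampler}
\label{sub:step}

In this subsection and the next, $S$ is tame and $g$ is given by Lemma~\ref{le:code}.
One step of the sampler draws the time at which the plan leaves the history followed by the majority of the mass.
It then draws the germ at that time, and conditions on both.
We need versions of the conditional laws that are given by the same formula for all measures.

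For each $q\in Q$ choose a countable algebra that generates $\calS_q$, and let $\calA$ be the union of these algebras.
We write $\nu_n\to\nu$ if $\nu\in\Delta(S)$ and $\nu_n(A)\to\nu(A)$ for all $A\in\calA$.
The map $\nu\mapsto(\nu(A))_{A\in\calA}$ is a Borel injection.
By (D1), the convergent sequences therefore form a Borel set, on which the limit is a Borel function.
For $q\in Q$ the choice of $\calA$ gives:
\begin{itemize}
\item[(L)] If $\nu_n\to\nu$, $\nu'_n\to\nu'$, and $\nu_n=\nu'_n$ on $\calS_q$ for all large $n$, then $\nu=\nu'$ on $\calS_q$.
\end{itemize}

\begin{lemma}\label{le:mart}
Let $(\nu_n)$ be random elements of $\Delta(S)$ such that $(\nu_n(B))_n$ is a $(\calG_n)$-martingale for every Borel set $B$.
Then $\nu_n$ converges a.s., and its limit satisfies $\E[\nu_\infty(B)|\calG_n]=\nu_n(B)$ for all $B$ and $n$.
\end{lemma}

\begin{proof}
Every standard Borel space carries a compatible compact metric topology.
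Martingale convergence, applied to a countable dense set of continuous functions, yields an a.s.\ weak limit $\nu_\infty$.
The conditional expectation identity holds for continuous functions, and hence for bounded Borel functions.
By L\'evy's Theorem, $\nu_n(A)\to\nu_\infty(A)$ a.s.\ for each of the countably many $A\in\calA$.
\end{proof}

Let $I_n(c)$ be the interval $[k2^{-n},(k+1)2^{-n})$ that contains $c$.
For a real Borel function $f$ on $S$ define
\[ \nu[f=c]:=\lim_{n}\nu\big(\cdot\mid f\in I_n(c)\big), \]
whenever all terms and the limit exist.
If $\nu(f=c)>0$ this is the elementary conditional probability.
By Lemma~\ref{le:mart} it is a regular conditional distribution of $\nu$ given $f$.
Thus, when $c$ is drawn from the law of $f$ under $\nu$, the measure $\nu[f=c]$ is a.s.\ defined and concentrated on $\{f=c\}$, and its mean is $\nu$.
Such a draw is provided by the quantile
\[ \kappa(\nu,f,v):=\min\{c\colon\nu(f\le c)\ge v\}, \]
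with $v$ uniform on $(0,1)$.
If $f$ is jointly Borel in $x$ and a parameter, both constructions are Borel in all their arguments.
Here and below, calling a partial map Borel includes the assertion that its domain is Borel.

Define the \emph{exit time} of the plan $x$ under $\nu$ by
\[ \sigma_\nu(x):=T\wedge\inf\{q\in Q\colon\nu([x]_q)\le\tfrac12\}. \]
It is Borel in $(\nu,x)$.
We say that $\nu$ and $\nu'$ \emph{agree before $u$} if they coincide on $\calS_t$ for every $t<u$.

\begin{lemma}\label{le:exit}
The exit time has the following properties.
\begin{enumerate}[(i)]
\item If $q\in Q$ and $\sigma_\nu(x)>q$, then $[x]_q$ is the unique atom of $\calS_q$ whose mass exceeds $\frac12$.
\item If $\nu$ and $\nu'$ agree before $u$ and $0\le c<u$, then $\{\sigma_\nu<c\}=\{\sigma_{\nu'}<c\}\in\calS_c$.
\item If $t=\sigma_\nu(x)<T$, then $\sigma_\nu=t$ on $[x]_{t+}$, and $\nu([x]_{t+})\le\frac12$.
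\item If $t<T$ and $\nu([x]_{t+})=1$, then $\sigma_\nu(x)>t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\nu([x]_q)$ is nonincreasing in $q$, is $\calS_q$-measurable in $x$, and depends only on the restriction of $\nu$ to $\calS_q$.
This gives (i), (ii), and the first part of (iii).
The rest follows because $\nu([x]_q)$ increases to $\nu([x]_{t+})$ as $q$ decreases strictly to $t$.
\end{proof}

Put $\Gamma(\nu,t,z):=\big(\nu[\sigma_\nu=t]\big)[g_t=z]$.
For $(v,w)\in(0,1)^2$, one step of the sampler is the Borel partial map $\Psi$ given by
\begin{equation}\label{eq:step}
t:=\kappa(\nu,\sigma_\nu,v),\qquad z:=\kappa\big(\nu[\sigma_\nu=t],g_t,w\big),\qquad \Psi(\nu,v,w):=\Gamma(\nu,t,z).
\end{equation}

\begin{lemma}\label{le:step}
With the notation of \eqref{eq:step}, let $C:=\{\sigma_\nu=t,\ g_t=z\}$.
\begin{enumerate}[(i)]
\item If $(v,w)$ is uniform, then $\Psi(\nu,v,w)$ is a.s.\ defined and concentrated on $C$, and its mean is $\nu$.
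When $\nu(C)>0$ it equals $\nu(\cdot\mid C)$.
\item If $\nu$ and $\nu'$ agree before $u$, then so do $\Psi(\nu,v,w)$ and $\Psi(\nu',v,w)$, provided both are defined.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by applying twice the properties of $\nu[f=c]$ listed above.

For (ii), let $(t',z')$ be the pair that \eqref{eq:step} produces from $\nu'$.
By Lemma~\ref{le:exit}(ii), the law of $\sigma_\nu$ under $\nu$ and the law of $\sigma_{\nu'}$ under $\nu'$ coincide on $[0,u)$.
Hence either $t=t'<u$, or $t,t'\ge u$.

Suppose that $t=t'<u$, and take $q\in Q\cap(t,u)$.
For large $n$ the sets $\{\sigma_\nu\in I_n(t)\}$ and $\{\sigma_{\nu'}\in I_n(t)\}$ are one and the same element of $\calS_q$.
By (L), $\nu[\sigma_\nu=t]$ and $\nu'[\sigma_{\nu'}=t]$ coincide on $\calS_q$.
The function $g_t$ is constant on the atoms of $\calS_q$, so it is $\calS_q$-measurable by (D1).
Therefore $z=z'$, and by (L) the two outputs coincide on $\calS_q$. Now let $q$ increase to $u$.

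Suppose that $t,t'\ge u$, and take $q\in Q$ with $q<u$.
For large $n$ the intervals $I_n(t)$ and $I_n(t')$ lie strictly to the right of $q$.
By Lemma~\ref{le:exit}(i), the measures $\nu(\cdot\mid\sigma_\nu\in I_n(t))$ and $\nu'(\cdot\mid\sigma_{\nu'}\in I_n(t'))$
are then concentrated on the atom $[x]_q$ of mass greater than $\frac12$, which is the same for $\nu$ and $\nu'$.
In other words, they coincide with $\langle x\rangle$ on $\calS_q$.
This property is preserved by conditioning on a set of positive measure, and by limits. So both outputs have it.
\end{proof}

\subsection{Iterating the Step}
\label{sub:iterate}

For every countable limit ordinal $\zeta>0$ fix a sequence $\zeta_0<\zeta_1<\cdots$ with supremum $\zeta$.
Let $\beta$ be a countable ordinal and let $(r_\alpha)_{\alpha<\beta}$ be points of $(0,1)^2$.
The \emph{run of length $\beta$} from $\nu$ is the sequence $(\nu_\alpha)_{\alpha\le\beta}$ given by
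\begin{equation}\label{eq:run}
\nu_0:=\nu,\qquad\nu_{\alpha+1}:=\Psi(\nu_\alpha,r_\alpha),\qquad\nu_\zeta:=\lim_n\nu_{\zeta_n}.
\end{equation}
It is undefined if one of its terms is. We write $t_\alpha$, $z_\alpha$, and $C_\alpha$ for the objects used in the step from $\nu_\alpha$ to $\nu_{\alpha+1}$,
and set $t^-_\alpha:=\sup_{\alpha'<\alpha}t_{\alpha'}$, with $t_0^-:=0$.

By induction, the run is a Borel partial function of $\nu$ and $(r_\alpha)$. By Lemma~\ref{le:step}(ii) and (L), induction also gives:
\begin{itemize}
\item[(N)] If $\nu$ and $\nu'$ agree before $u$, and both runs are defined for the same $(r_\alpha)$, then $\nu_\beta$ and $\nu'_\beta$ agree before $u$.
\end{itemize}

Fix $\nu$, let the $r_\alpha$ be independent and uniform, and let $\calG_\alpha$ be generated by $(r_{\alpha'})_{\alpha'<\alpha}$.
By Lemma~\ref{le:step}(i) at successors and Lemma~\ref{le:mart} at limits, the run is a.s.\ defined and $(\nu_\alpha(B))_{\alpha\le\beta}$ is a martingale for every $B$.
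Enlarge the probability space by a plan $Y$ whose conditional law given $\calG_\beta$ is $\nu_\beta$.
The conditional law of $Y$ given $\calG_\alpha$ is then $\nu_\alpha$. In particular, $Y$ has law $\nu$.

\begin{lemma}\label{le:run}
Almost surely, the following hold for all $\alpha<\beta$.
\begin{enumerate}[(i)]
\item $t_\alpha=\sigma_{\nu_\alpha}(Y)$, $z_\alpha=g_{t_\alpha}(Y)$, and $C_\alpha=[Y]_{t_\alpha+}$.
\item $\nu_{\alpha'}(C_\alpha)=1$ for $\alpha<\alpha'\le\beta$. In particular, $t_\alpha=T$ implies $\nu_\beta=\langle Y\rangle$.
\item For $\alpha<\alpha'<\beta$, either $t_\alpha<t_{\alpha'}$ or $t_\alpha=t_{\alpha'}=T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The random set $C_\alpha$ is determined by $\calG_{\alpha+1}$, so $\E[\nu_{\alpha'}(C_\alpha)]$ is the probability that $Y\in C_\alpha$, for every $\alpha'>\alpha$.
For $\alpha'=\alpha+1$ this number is $1$ by Lemma~\ref{le:step}(i).
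Together with Lemma~\ref{le:exit}(iii) this proves (i) and (ii).
Part (iii) follows from Lemma~\ref{le:exit}(iv) when $t_\alpha<T$, and from $\sigma_{\langle Y\rangle}(Y)=T$ otherwise.
\end{proof}

We want a single $\beta$ for which the run reaches $T$, whatever $\nu$ is.
To find it we compare the times $t_\alpha$ with a set whose definition does not involve ordinals.

Let $p<q$ belong to $Q$. Call a Borel set \emph{$(p,q)$-thin} if its intersection with each atom of $\calS_p$ is covered by countably many atoms of $\calS_q$.
Define
\[ A_{p,q}(\nu):=\big\{x\colon\nu[h_p=h_p(x)]\text{ is defined and gives positive mass to }[x]_q\big\}. \]
This set is $(p,q)$-thin, because a probability measure charges only countably many atoms. Conversely,
\begin{equation}\label{eq:thin}
\nu\big(B\setminus A_{p,q}(\nu)\big)=0\quad\text{for every $(p,q)$-thin set }B.
\end{equation}
Indeed, for almost every value $c$ of $h_p$, the measure $\nu[h_p=c]$ is concentrated on $\{h_p=c\}$.
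The part of $B\setminus A_{p,q}(\nu)$ in that atom is covered by countably many atoms of $\calS_q$ that are null for this measure.
Now put
\[ K(\nu,x):=[0,T]\setminus\bigcup\big\{(p,q)\colon p,q\in Q,\ p<q,\ x\in A_{p,q}(\nu)\big\}, \]
where the union is one of open intervals. The relation $c\in K(\nu,x)$ is Borel in $(\nu,x,c)$.

\begin{lemma}\label{le:wo}
For every $\nu$, the set $K(\nu,x)$ is well ordered by $<$ for $\nu$-almost all $x$.
\end{lemma}

\begin{proof}
The number $\E[t_\alpha]$ does not depend on the length $\beta>\alpha$ of the run.
By Lemma~\ref{le:run}(iii), it is strictly smaller than all later ones unless $t_\alpha=T$ a.s.
There is no strictly increasing family of reals indexed by all countable ordinals.
So $t_{\alpha^*}=T$ a.s.\ for some countable $\alpha^*$, which may depend on $\nu$. Take $\beta=\alpha^*+1$.

For $x\in S$ define $\nu^x_\alpha$ as in \eqref{eq:run}, but with the successor step
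\[ t_\alpha(x):=\sigma_{\nu^x_\alpha}(x),\qquad\nu^x_{\alpha+1}:=\Gamma\big(\nu^x_\alpha,t_\alpha(x),g_{t_\alpha(x)}(x)\big). \]
These are Borel partial functions of $x$.
By Lemma~\ref{le:run}(i) and induction, a.s.\ $\nu_\alpha=\nu^Y_\alpha$ and $t_\alpha=t_\alpha(Y)$ for all $\alpha<\beta$.

Fix $\alpha<\beta$ and $p<q$ in $Q$. Let $B$ be the set of $x$ for which the recursion is defined up to $\alpha$,
with $t_{\alpha'}(x)<p$ for all $\alpha'<\alpha$ and $t_\alpha(x)>q$.
Suppose that $x,y\in B$ and $x\sim_p y$.
These plans have the same germ at every time before $p$, so Lemma~\ref{le:exit}(iii) and induction give $\nu^x_{\alpha'}=\nu^y_{\alpha'}$ for all $\alpha'\le\alpha$.
By Lemma~\ref{le:exit}(i), $x\sim_q y$. Thus $B$ is $(p,q)$-thin.

There are countably many triples $(\alpha,p,q)$.
By \eqref{eq:thin}, it is therefore a.s.\ true that $Y\in A_{p,q}(\nu)$ whenever $t_\alpha^-<p<q<t_\alpha$.
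Hence $K(\nu,Y)$ misses all the intervals $(t^-_\alpha,t_\alpha)$.
Every $c\in[0,T]$ lies in $[t^-_\alpha,t_\alpha]$ for the first $\alpha$ with $t_\alpha\ge c$.
So $K(\nu,Y)$ is contained in $\{t^-_\alpha\colon\alpha<\beta\}\cup\{t_\alpha\colon\alpha<\beta\}$, a union of two well-ordered sets.
\end{proof}

\begin{lemma}\label{le:limit}
For every $\nu$ and $\beta$, almost surely $t^-_\zeta\in K(\nu,Y)$ for all limit ordinals $0<\zeta\le\beta$.
\end{lemma}

\begin{proof}
Fix $\alpha<\beta$ and $p<q$ in $Q$.
On the event $\{t_\alpha>p\}\in\calG_{\alpha+1}$, the measure $\nu_{\alpha+1}$ is concentrated on one atom of $\calS_p$.
Since $A_{p,q}(\nu)$ is thin, the set $\{x\in A_{p,q}(\nu)\colon\nu_{\alpha+1}([x]_q)=0\}$ is then $\nu_{\alpha+1}$-null.
Consequently, a.s.\ and for all such $\alpha,p,q$,
\begin{equation}\label{eq:positive}
t_\alpha>p\ \text{ and }\ Y\in A_{p,q}(\nu)\quad\Longrightarrow\quad\nu_{\alpha+1}([Y]_q)>0.
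\end{equation}

Consider an outcome at which \eqref{eq:positive} and Lemma~\ref{le:run} hold, and suppose that $t^-_\zeta\notin K(\nu,Y)$.
Then $p<t^-_\zeta<q$ and $Y\in A_{p,q}(\nu)$ for some $p,q\in Q$.
Pick $\alpha<\zeta$ with $t_\alpha>p$, and put $m_n:=\nu_{\alpha+n}([Y]_q)$. By \eqref{eq:positive}, $m_1>0$.
For every integer $n\ge1$ we have $t_{\alpha+n}<q$. Hence $[Y]_q\subseteq C_{\alpha+n}$, and $\nu_{\alpha+n}(C_{\alpha+n})\le\frac12$ by Lemma~\ref{le:exit}(iii).
If $m_n>0$, Lemma~\ref{le:step}(i) gives
\[ m_{n+1}=\frac{m_n}{\nu_{\alpha+n}(C_{\alpha+n})}\ge2m_n. \]
So $m_n\to\infty$, which is impossible.
\end{proof}

\begin{theorem}\label{th:sampler}
Every tame plan space has a nonanticipating sampler.
\end{theorem}

\begin{proof}
The set of pairs $(\nu,x)$ for which $K(\nu,x)$ contains an infinite strictly decreasing sequence is analytic.
By Lemma~\ref{le:wo} and (D3), it is contained in a Borel set $W$ with $\nu(W_\nu)=0$ for every $\nu$.
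On the Borel set of triples $(\nu,x,c)$ with $(\nu,x)\notin W$ and $c\in K(\nu,x)$,
let one triple precede another if they have the same $\nu$ and $x$ and the first has the smaller $c$.
This relation is Borel and well founded.
By (D4) there is a countable ordinal $\theta$ that bounds the order type of $K(\nu,x)$ for all $(\nu,x)\notin W$.

Choose a countable $\beta$ such that the limit ordinals in $(0,\beta]$ have order type greater than $\theta$.
Consider the run of length $\beta$ from any $\nu$.
On the event that $t_\alpha<T$ for all $\alpha<\beta$, the map $\zeta\mapsto t^-_\zeta$ is a.s.\ strictly increasing on these limit ordinals, by Lemma~\ref{le:run}(iii).
By Lemma~\ref{le:limit} it takes its values in $K(\nu,Y)$.
Since $(\nu,Y)\notin W$ a.s., this event is null.
By Lemma~\ref{le:run}(ii), $\nu_\beta=\langle Y\rangle$ a.s.

Fix a Borel map $r\mapsto(r_\alpha)_{\alpha<\beta}$ that carries $\lambda$ to the product of the uniform laws.
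Let $D$ be the set of $(\nu,r)$ for which the run is defined and $\nu_\beta$ is a point mass, and let $\Phi(\nu,r)$ be the location of that mass.
Both $D$ and $\Phi$ are Borel. The first property in Definition~\ref{def:sampler} has just been proved, and the second follows from (N).
\end{proof}

\subsection{Plan Spaces That Are Not Tame}
\label{sub:wild}

We first show that a plan space that is not tame contains a sequence of binary choices whose dates decrease to a limit.
The proof refines (D2) by a standard Baire category construction.

\begin{lemma}\label{le:embed}
If $\approx_t$ is not smooth, there are a Borel map $\phi:\{0,1\}^\bbn\to S$ and times $T\ge s_0>s_1>\cdots$ with limit $t$ such that
\begin{enumerate}[(i)]
\item if $a_k=b_k$ for all $k>n$, then $\phi(a)\sim_{s_n}\phi(b)$;
\item if $\phi(a)\approx_t\phi(b)$, then $aE_0b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be given by (D2), and fix times $u_m\in(t,T]$ that decrease to $t$.
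Let $m_j(a)$ be the least $m$ such that flipping coordinate $j$ of $a$ does not change $[\psi(a)]_{u_m}$.
Each $m_j$ is a Borel function with values in $\bbn$.
Hence there are dense open sets $U_n\subseteq\{0,1\}^\bbn$ such that the restriction of every $m_j$ to $\bigcap_nU_n$ is continuous (Kechris, 1995, 8.38).

Choose finite binary words $w_0,w_1,\dots$ so that, for all bits $a_0,\dots,a_{n-1}$,
every sequence that begins with $w_0a_0w_1\cdots a_{n-1}w_n$ lies in $U_n$.
This can be done by lengthening $w_n$ once for each of the $2^n$ choices of bits.
Put $\iota(a):=w_0a_0w_1a_1\cdots$ and $\phi:=\psi\circ\iota$. Then (ii) holds.

The image of $\iota$ is a compact subset of $\bigcap_nU_n$, so every $m_j$ is bounded on it.
Thus for each $n$ there is $s_n>t$ such that, for every $a$, flipping one of the coordinates $0,\dots,n$ does not change $[\phi(a)]_{s_n}$.
This gives (i). Lowering the $s_n$ preserves (i), so we may take them to decrease strictly to $t$.
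\end{proof}

\begin{theorem}\label{th:wild}
Suppose that $S$ is not tame and the filtered space is rich.
Then there are measurable maps $Z,Z':\Omega\to S$ such that $\frac12\langle Z\rangle+\frac12\langle Z'\rangle$ is a randomized strategy,
while $P(X\in\{Z,Z'\})=0$ for every pure strategy $X$.
\end{theorem}

\begin{proof}
Take $t$, $\phi$, and $(s_n)$ as in Lemma~\ref{le:embed}.
For each $n$ let $\xi_n$ be a fair $\{0,1\}$-valued variable that is $\calF_{s_n}$-measurable and independent of $\calF_{s_{n+1}}$.
These variables are independent.
Sums of bits are taken modulo $2$, and $\bar a$ is the sequence $a$ with all its coordinates flipped.
For $J\subseteq\bbn$ and $n\in\bbn$ define random sequences $c^{J,n}$ and $c^J$ by
\[ c^{J,n}_k:=\sum_{i\in J,\ n\le i<k}\xi_i,\qquad c^J:=c^{J,0}. \]
The sequence $c^{J,n}$ is a function of $(\xi_i)_{i\ge n}$, so it is $\calF_{s_n}$-measurable, and
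\begin{equation}\label{eq:tails}
c^J_k=c^J_n+c^{J,n}_k\qquad\text{for all }k\ge n.
\end{equation}
Set $\rho^J:=\frac12\langle\phi(c^J)\rangle+\frac12\langle\phi(\bar c^J)\rangle$.

We check that $\rho^J$ is a randomized strategy.
Let $B\in\calS_u$. If $u\ge s_0$, then $\rho^J(B)$ is $\calF_u$-measurable because $c^J$ is.
If $u\le s_n$, then \eqref{eq:tails} and Lemma~\ref{le:embed}(i) give
\[ \rho^J(B)=\tfrac12\one_B\big(\phi(c^{J,n+1})\big)+\tfrac12\one_B\big(\phi(\bar c^{J,n+1})\big), \]
which is a function of $(\xi_i)_{i>n}$. This settles the case $s_{n+1}\le u\le s_n$.
If $u\le t$ the formula holds for all $n$, so $\rho^J(B)$ is a.s.\ constant by Kolmogorov's zero-one law.

We claim that $Z=\phi(c^J)$ and $Z'=\phi(\bar c^J)$ are as required for some $J$.
If not, for every $J$ there is a pure strategy $X^J$ that equals one of these two plans with positive probability. Put
\[ \chi_{J,n}:=\one\{X^J\approx_t\phi(c^{J,n})\}-\one\{X^J\approx_t\phi(\bar c^{J,n})\},\qquad\chi_J:=\chi_{J,0}. \]
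The two events are disjoint by Lemma~\ref{le:embed}(ii), so $\chi_J$ is a nonzero element of $L^2(P)$.
Now $x\approx_t y$ holds exactly when $h_{s_m}(x)=h_{s_m}(y)$ for some $m\ge n$.
Since $X^J$ is a pure strategy, $\chi_{J,n}$ is therefore $\calF_{s_n}$-measurable.
By \eqref{eq:tails} and Lemma~\ref{le:embed}(i), $\chi_J=(-1)^{c^J_n}\chi_{J,n}$.

Let $J\ne J'$, and let $n$ be the least element of their symmetric difference. Then $c^J_{n+1}+c^{J'}_{n+1}=\xi_n$, and so
\[ \E[\chi_J\chi_{J'}]=\E\big[(-1)^{\xi_n}\chi_{J,n+1}\chi_{J',n+1}\big]=0, \]
because $\xi_n$ is fair and independent of $\calF_{s_{n+1}}$.
We have found uncountably many nonzero orthogonal vectors in the separable space $L^2(P)$, a contradiction.
\end{proof}

By Fubini's Theorem, every mixed strategy assigns probability $0$ to the set
\begin{equation}\label{eq:G}
G:=\big\{(\omega,x)\colon x\in\{Z(\omega),Z'(\omega)\}\big\},
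\end{equation}
whereas the randomized strategy of Theorem~\ref{th:wild} assigns it probability $1$.
Hence (d) implies (a), and the proof of Theorem~\ref{th:main} is complete.

\begin{remark}
Some hypothesis on the filtration is needed in Theorem~\ref{th:wild}.
If $\calF_T$ is trivial, a randomized strategy is a.s.\ a constant measure, and it is equivalent to a mixed strategy for every plan space.
\end{remark}

\subsection{Stopping Dates and Paths}

We say that \emph{Kuhn's Theorem holds for $S$} if statement (c) of Theorem~\ref{th:main} is true.
When it does not hold, it fails on every rich filtered space.
Recall that a \emph{well-partial-order} is a partial order with no infinite strictly decreasing sequence and no infinite antichain.

\begin{corollary}\label{co:wpo}
Let $L$ be a nonempty countable partially ordered set. Kuhn's Theorem holds for $S_L$ if and only if $L$ is a well-partial-order.
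\end{corollary}

\begin{proof}
Let $L$ be a well-partial-order and let $x\in S_L$.
If $x_{i_0}>x_{i_1}>\cdots$, then $i_m\not\preceq i_n$ for $m<n$.
By Ramsey's Theorem $(i_n)$ would have a subsequence that is strictly decreasing or an antichain.
So the coordinates of $x$ form a well-ordered set.
If $x\sim_t y$ and $t<T$, there is thus $u\in(t,T)$ such that neither plan has a coordinate in $(t,u]$, and then $x\sim_u y$.
Hence $\approx_t$ equals $\sim_t$, which is smooth.

Otherwise, let $(i_n)$ be a strictly decreasing sequence or an enumeration of an infinite antichain. In both cases $i_m\preceq i_n$ implies $m\ge n$.
Define $\psi(a)\in S_L$ by
\[ \psi(a)_i:=\sup\{T2^{-2n-a_n}\colon i_n\preceq i\},\qquad\sup\emptyset:=0. \]
A nonzero supremum is attained at the least $n$ with $i_n\preceq i$. In particular, $\psi(a)_{i_n}=T2^{-2n-a_n}$.
It follows that $\psi(a)\approx_0\psi(b)$ if and only if $aE_0b$. By (D2), $S_L$ is not tame.
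\end{proof}

Thus the equivalence holds for finitely many stopping times under any precedence constraints,
and for finitely many nondecreasing sequences of stopping times, even if these accumulate or are indexed by countable ordinals.
It fails for a nonincreasing sequence of stopping times, and for an infinite family without constraints.

For paths, let $M=(M_k)_{k\ge0}$ be a positive log-convex sequence.
A function $x$ on a compact interval is \emph{of class $M$} if it is infinitely differentiable and $|x^{(k)}|\le c^{k+1}M_k$ for some constant $c$ and all $k$.
Let $S_M$ consist of the $x\in C[0,T]$ that are of class $M$ on each interval of some finite subdivision of $[0,T]$.
By the Arzel\`a--Ascoli Theorem, the paths for which $c\le n$ and all the intervals have length at least $1/n$ form a compact set. So $S_M$ is Borel.

\begin{corollary}\label{co:paths}
Kuhn's Theorem holds for $S_M$ if and only if $\sum_{k\ge1}M_{k-1}/M_k=\infty$.
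\end{corollary}

\begin{proof}
Suppose that the series diverges.
By the Denjoy--Carleman Theorem (H\"ormander, 1983, Section 1.3), a function of class $M$ that vanishes at a point together with all its derivatives is zero.
Therefore $x\approx_t y$ if and only if $h_t(x)=h_t(y)$ and the two paths have the same right derivatives of all orders at $t$.
These derivatives are limits of difference quotients, so they are Borel functions of the path. Hence $S_M$ is tame.

Suppose that the series converges.
For every summable sequence $d_0\ge d_1\ge\cdots>0$ there is a nonzero infinitely differentiable $f$, supported in $[0,\sum_kd_k]$,
with $|f^{(k)}|\le2^k/(d_0\cdots d_k)$ (H\"ormander, 1983, Theorem 1.3.5).
Take $d_0=\ep$ and $d_k=\min\{\ep,M_{k-1}/M_k\}$.
Then $\sum_kd_k\to0$ as $\ep\to0$, and for each $\ep$ the product $M_kd_0\cdots d_k$ is eventually constant in $k$.
Translating and multiplying by constants, we obtain nonzero functions $f_n$, supported in $[2^{-n-1}T,2^{-n}T]$, with $|f_n^{(k)}|\le2^{k-n}M_k$.
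The map $\psi(a):=\sum_na_nf_n$ is continuous with values in $S_M$, and $\psi(a)\approx_0\psi(b)$ if and only if $aE_0b$.
By (D2), $S_M$ is not tame.
\end{proof}

For example, Kuhn's Theorem holds for continuous piecewise analytic paths ($M_k=k!$),
and fails for the Gevrey classes $M_k=(k!)^{s}$, $s>1$.

\section{Equivalence and Decision Problems}
\label{section:problems}

The dichotomy can also be read in terms of payoffs.
A \emph{decision problem} is a bounded measurable function $R:\Omega\times S\to\mathbb{R}$.
The payoff of a pure strategy is $\gamma(R;X):=\E_P[R(\omega,X(\omega))]$.
The payoff $\gamma(R;\eta)$ of a random strategy $\eta$ is the integral of $R$ with respect to the distribution strategy that $\eta$ induces.

\begin{theorem}\label{th:problems}
Fix a plan space $S$ and a filtered space.
\begin{enumerate}[(i)]
\item If $S$ is tame, then for every decision problem $R$ and every random strategy $\eta$ there is a pure strategy $X$ with $\gamma(R;X)\ge\gamma(R;\eta)$.
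\item If $S$ is not tame and the filtered space is rich, then there is a $\{0,1\}$-valued decision problem
in which some randomized strategy earns $1$ and all pure and mixed strategies earn $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), Theorem~\ref{th:main} provides a mixed strategy $\mu$ that is equivalent to $\eta$.
Then $\gamma(R;\eta)=\int\gamma(R;\mu(\cdot,r))\lambda(\rmd r)$, so the integrand is at least $\gamma(R;\eta)$ on a set of positive measure.
For (ii), take the indicator of the set $G$ in \eqref{eq:G}.
\end{proof}

The payoff in (ii) need not be continuous in the plan.
There is thus no conflict with the results of Beiglb\"ock and Lacker (2018) on the weak density of adapted processes among causal couplings.

\section{Game Equivalence}
\label{section:games}

Finally, consider $n$ players on a common probability space $(\Omega,\calF,P)$.
Player $i$ has her own filtration, which satisfies the usual conditions, a plan space $S^i$,
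and a bounded measurable payoff $R^i:\Omega\times S^1\times\cdots\times S^n\to\mathbb{R}$.
The players randomize independently.
The \emph{outcome} of a profile $(\mu^i)$ of mixed strategies is the law of $(\omega,\mu^1(\omega,r^1),\dots,\mu^n(\omega,r^n))$ under $P\otimes\lambda^{\otimes n}$.
The outcome of a profile $(\rho^i)$ of randomized strategies is $P(\rmd\omega)\rho^1_\omega(\rmd x^1)\cdots\rho^n_\omega(\rmd x^n)$.
Each player receives the integral of her payoff with respect to the outcome.
Stopping games are the case in which each $S^i$ is the space of single dates.

\begin{proposition}
Suppose that all the plan spaces $S^i$ are tame.
For every $\ep\ge0$, the $\ep$-equilibria in mixed strategies and the $\ep$-equilibria in randomized strategies have the same set of outcomes.
In a two-player zero-sum game, the upper value and the lower value are each the same for the two types of strategies.
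\end{proposition}

\begin{proof}
If $\mu^i$ is equivalent to $\rho^i$, then $\mu^i(\omega,\cdot)$ has law $\rho^i_\omega$ for almost all $\omega$, by the uniqueness of disintegration.
By Fubini's Theorem, the outcome of a profile therefore depends only on the equivalence classes of its members.
By Lemma~\ref{le:basic} and Theorem~\ref{th:main}, the mixed and the randomized strategies of each player represent the same equivalence classes.
The two games thus coincide once equivalent strategies are identified.
\end{proof}

By Theorem~\ref{th:problems}(ii), tameness cannot be dropped, even with one player.
In this model a player's plan reacts to nature and not to the moves of the other players.
We make no claim about games in which the players react to each other in continuous time.

\end{document}
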